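\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Ber}{\mathcal{B}}

\title{Probabilistic ODE Solvers with Minimax Means and Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process solvers for ordinary differential equations (ODEs) return an
estimate together with an error bar. They generate their own data by evaluating
the vector field at inexact points, so the optimality theory of Gaussian process
regression does not apply to them. We supply such a theory. Fix any kernel and
any $N$ evaluation times, and consider the Lipschitz vector fields whose
solution lies in the unit ball of the kernel's Hilbert space. We construct a
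family of solvers that evaluate at the posterior mean, treat the result as
noisy, and add one rank-one term to the covariance per evaluation. Each has an
explicit Runge-Kutta formula as its mean, and its standard deviation bounds its
global error. In dimension at least $2N+3$, the infimum of this standard
deviation over the family is \emph{exactly} the minimax error of \emph{all}
deterministic algorithms that use these times. For integrated Wiener priors of
every order, one member of the family is a closed-form Kalman filter that needs
no starting procedure. On an explicit mesh it is asymptotically minimax,
including the constant, in every dimension and against algorithms with adaptive
steps.
\end{abstract}

\section{Introduction}

Gaussian process (GP) methods for numerical integration have a justification
that requires no belief in the prior. On the unit ball of the kernel's
reproducing kernel Hilbert space (RKHS), the posterior mean has the smallest
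worst-case error of any algorithm, and the posterior standard deviation equals
that error \cite{larkin,kanagawa}. GP methods for initial value problems (IVPs)
\cite{skilling,hauberg,chkrebtii} have lacked such a justification. They cannot
observe the derivative of the solution. They observe the vector field at their
own earlier estimates, so each error contaminates all later data.

Schober, Duvenaud and Hennig \cite{sdh} justified GP solvers by matching their
means to Runge-Kutta (RK) methods of order up to three. They also identified
three questions that the match does not settle: whether the vector field should
be evaluated at the posterior mean, whether the posterior should account for
error accumulated beyond the first step, and what it should mean for the error
bar to be calibrated. Later work identified ODE filters with Nordsieck methods
\cite{ssh}, proved that error and error bar contract at the same global rate for
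the once-integrated Wiener prior \cite{ksh}, and proved rates of every order for
the implicitly defined maximum a posteriori estimate \cite{map}. In practice,
error bars are fitted by quasi-maximum likelihood \cite{bosch,fischer}. The
convergence results describe orders, as do the classical complexity bounds for
IVPs \cite{kacewicz}. To our knowledge, no probabilistic ODE solver has been
shown to be optimal at a finite number of evaluations, or to have an optimal
error constant.

We show that, after a rank-one change to the covariance update, the identity
between posterior standard deviation and minimax error holds for IVPs, for every
kernel and every sequence of evaluation times, once the dimension is large
enough (Theorems~\ref{thm:bound} and~\ref{thm:minimax}). This gives a worst-case
answer to all three questions. For $q$-times integrated Wiener priors we then
obtain an explicit filter, determine the sharp asymptotic constant of the
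minimax error in every dimension, and show that the filter both attains and
reports it (Theorems~\ref{thm:filter} and~\ref{thm:sharp}). The output scale can
be estimated consistently during the run (Theorem~\ref{thm:scale}).

Several ingredients come from elsewhere. Kersting and Hennig \cite{kh} proposed
tying the observation noise to the predictive variance. Our covariance update is
that of the $H^\infty$ filter \cite{hassibi}, and the proof of
Theorem~\ref{thm:bound} is the completion of squares used there and in
set-membership estimation \cite{bertsekas,savkin}. For linear problems with
bounded noise, optimality of suitably regularized regression is due to Melkman
and Micchelli \cite{melkman}. The lower bound in Theorem~\ref{thm:minimax}
combines semidefinite duality with a resisting oracle \cite{nemirovski}, in the
manner of exact complexity results for optimization and fixed-point iteration
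\cite{teboulle,taylor,park}. Its main new step turns a dual solution for the
solver's noise variances into a vector field that is hard for every algorithm.

\section{Background}

We consider the \emph{initial value problem} $\dot x=f(x,t)$, $x(0)=0$, for
$x:[0,T]\to\R^d$. Other initial values reduce to this one by translation. The
vector field is continuous and satisfies, in the Euclidean norm,
\begin{equation}\label{eq:lip}
 |f(z,t)-f(z',t)-\alpha(z-z')|\le L|z-z'|
\end{equation}
for known constants $\alpha\in\R$ and $L>0$. The case $\alpha=0$ is the usual
Lipschitz condition, and negative $\alpha$ can express contraction. We write
\[
 \nu=\alpha+L,\qquad Du=\dot u-\alpha u .
\]

The \emph{prior} on each coordinate of $x$ is a centered GP with kernel $k$. We
assume only that $k(0,0)=0$ and that the RKHS $\Hs$ of $k$ is contained in
$C^1[0,T]$. By the closed graph theorem the inclusion is continuous, so
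$u\mapsto Du(t)$ is bounded on $\Hs$. The squared norm $\|\cdot\|^2$ of $\Hs$,
like every quadratic form below, is extended to $\Hs^d$ by summing over
coordinates. The problem class associated with the prior is
\[
 \Fs_d(B)=\{f:\ f\text{ is continuous, satisfies \eqref{eq:lip}, and its
 solution has }\|x\|\le B\}.
\]

An \emph{algorithm with nodes} $t_1,\dots,t_N\in[0,T]$ chooses $z_i\in\R^d$ as
an arbitrary function of $y_1,\dots,y_{i-1}$ and receives $y_i=f(z_i,t_i)$. It
then returns an estimate $z_{N+1}$ of $x(T)$, again an arbitrary function of the
data. The nodes may repeat and need not increase. The \emph{minimax error} is
\[
 e_d(t_1,\dots,t_N)=\inf_{\text{algorithms}}\ \sup_{f\in\Fs_d(B)}|x(T)-z_{N+1}| .
\]
\emph{Explicit Runge-Kutta formulas} are the special case
$z_i=\sum_{j<i}w_{ij}y_j$ with fixed scalar weights. This includes a chain of RK
steps on a fixed mesh, read as one large Butcher tableau.

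We will use two standard facts. A bounded coercive quadratic form $J$ on $\Hs$
defines an equivalent norm, and the reproducing kernel $k_J$ for that norm
satisfies
\begin{equation}\label{eq:sup}
 k_J(t,t)=\sup_{u\ne0}\ u(t)^2/J(u).
\end{equation}
Second, let $\ell$ be a bounded functional with representer $g$ under $J$. Then
$J+c\ell^2$ is coercive if and only if $1+c\ell(g)>0$, and in that case
\begin{equation}\label{eq:sm}
 k_{J+c\ell^2}(t,t')=k_J(t,t')-\frac{c\,g(t)g(t')}{1+c\ell(g)} .
\end{equation}

\section{Results}

\subsection{Design of the solver}

The solver maintains a mean function $\mu_i\in\Hs^d$ and a scalar covariance
function $k_i$, shared by all coordinates. It starts from $\mu_0=0$ and $k_0=k$,
and performs three operations for $i=1,\dots,N$.

\paragraph{Evaluation at the mean}
Set $z_i=\mu_{i-1}(t_i)$ and $y_i=f(z_i,t_i)$. Let $v_i=k_{i-1}(t_i,t_i)$ be the
predictive variance and $r_i=y_i-\dot\mu_{i-1}(t_i)$ the residual.

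\paragraph{Widening}
Take a noise variance $R_i>L^2v_i$ and set
\begin{equation}\label{eq:widen}
 \tilde k_i(t,t')=k_{i-1}(t,t')
 +\frac{L^2\,k_{i-1}(t,t_i)\,k_{i-1}(t_i,t')}{R_i-L^2v_i}.
\end{equation}
This adds an independent Gaussian multiple of $k_{i-1}(\cdot,t_i)$ to the
process.

\paragraph{Conditioning}
Treat $y_i-\alpha z_i$ as an observation of $Dx(t_i)$ with noise variance $R_i$.
With $g_i(t)=[D\tilde k_i(t,\cdot)](t_i)$ and $S_i=Dg_i(t_i)+R_i$, this gives
\begin{equation}\label{eq:update}
 \mu_i=\mu_{i-1}+g_i\,r_i/S_i,\qquad
 k_i(t,t')=\tilde k_i(t,t')-g_i(t)g_i(t')/S_i .
\end{equation}

We call $R=(R_1,\dots,R_N)$ \emph{admissible} if $R_i>L^2v_i$ for all $i$. This
property does not involve $f$. As is customary for ODE solvers, we call
$\mathcal{GP}(\mu_i,k_i)$ the posterior, although it is not an exact conditional
law given the evaluations. For $\alpha=0$, omitting the widening and setting
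$R_i=0$ gives the noise-free recursion studied in \cite{sdh}. By induction,
$\mu_i(t)$ is a linear combination of $y_1,\dots,y_i$ with scalar weights
independent of $f$, $d$ and $B$. So the mean is an explicit RK formula.

The analysis uses the quadratic forms $J_0(u)=\|u\|^2$ and
\begin{equation}\label{eq:forms}
 \tilde J_i(u)=J_{i-1}(u)-\frac{L^2u(t_i)^2}{R_i},\qquad
 J_i(u)=\tilde J_i(u)+\frac{(Du(t_i))^2}{R_i}.
\end{equation}
By \eqref{eq:sm} and induction, a positive vector $R$ is admissible exactly when
every $\tilde J_i$ is coercive. In that case $\tilde k_i$ and $k_i$ are the
reproducing kernels of $\tilde J_i$ and $J_i$.

\subsection{Posterior variances bounding the global error}

\begin{thm}\label{thm:bound}
Let $f$ satisfy \eqref{eq:lip} and have solution $x\in\Hs^d$. Let $R$ be
admissible, and put $\hat\sigma_n^2=\sum_{i\le n}|r_i|^2/S_i$. Then
$\hat\sigma_n\le\|x\|$, and for all $n\le N$ and $t\in[0,T]$,
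\begin{equation}\label{eq:cert}
 |x(t)-\mu_n(t)|^2\le\big(\|x\|^2-\hat\sigma_n^2\big)\,k_n(t,t).
\end{equation}
\end{thm}

\begin{proof}
For $w\in\Hs^d$ define
\[
 \Phi_n(w)=\|w\|^2+\sum_{i\le n}
 \frac{|y_i-\alpha z_i-Dw(t_i)|^2-L^2|z_i-w(t_i)|^2}{R_i}.
\]
We claim that
\begin{equation}\label{eq:square}
 \Phi_n(w)=J_n(w-\mu_n)+\hat\sigma_n^2 .
\end{equation}
This holds for $n=0$. Assume it for $n-1$ and put $e=w-\mu_{n-1}$. Because $z_n$
is the current mean, $z_n-w(t_n)=-e(t_n)$ and
$y_n-\alpha z_n-Dw(t_n)=r_n-De(t_n)$. Hence
\[
 \Phi_n(w)-\hat\sigma_{n-1}^2
 =\tilde J_n(e)+\frac{|r_n-De(t_n)|^2}{R_n}
 =J_n\Big(e-\frac{g_nr_n}{S_n}\Big)+\frac{|r_n|^2}{S_n}.
\]
The last equality follows by expanding, since the $J_n$ inner product of any
$u\in\Hs$ with $g_n$ is $Du(t_n)S_n/R_n$. This proves \eqref{eq:square}.

For $w=x$ we have $Dx(t_i)=f(x(t_i),t_i)-\alpha x(t_i)$, so by \eqref{eq:lip}
every term of the sum in $\Phi_n(x)$ is nonpositive. Therefore
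$0\le J_n(x-\mu_n)\le\|x\|^2-\hat\sigma_n^2$. Now apply \eqref{eq:sup} to each
coordinate.
\end{proof}

\subsection{Gaussian process methods matching the minimax error}

Let
\[
 V(t_1,\dots,t_N)=\inf_{R\text{ admissible}}k_N(T,T)
\]
be the infimum of the final variances that the solver can report. Our main
result says that no algorithm can guarantee a smaller error.

\begin{thm}\label{thm:minimax}
For every kernel as above, all nodes $t_1,\dots,t_N$, all $B>0$ and all
$d\ge2N+3$,
\[
 e_d(t_1,\dots,t_N)=B\sqrt{V(t_1,\dots,t_N)} .
\]
In every dimension, the left side is at most the right side.
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:bound}. For the lower bound assume $V>0$ and
fix $0<\rho<V$. We show that every algorithm has squared error at least
$\rho B^2$ for some $f\in\Fs_d(B)$.

\emph{Step 1: duality.}
Let $W\subset\Hs$ be the finite-dimensional span of the representers of
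$u(t_i)$, $Du(t_i)$ and $u(T)$. For $\lambda\in[0,\infty)^N$ and $1\le i\le N+1$
define a quadratic form on $W$ by
\[
 A_i^\lambda(u)=\|u\|^2+\sum_{j<i}\lambda_j(Du(t_j))^2
 -L^2\sum_{j\le\min(i,N)}\lambda_ju(t_j)^2
 -\mathbf 1_{\{i=N+1\}}\frac{u(T)^2}{\rho}.
\]
For $\lambda_j=1/R_j$ these are the restrictions to $W$ of
$\tilde J_1,\dots,\tilde J_N$ and $J_N-u(T)^2/\rho$. Each of the latter forms is
the direct sum of its restriction and of $\|\cdot\|^2$ on $W^\perp$.

Suppose that all $A_i^\lambda$ were positive definite for some $\lambda$. After
a small perturbation we could assume $\lambda_j>0$ for all $j$. Then
$R_j=1/\lambda_j$ would be admissible, and \eqref{eq:sup} would give
$k_N(T,T)\le\rho<V$, which is impossible. So the convex set
$\{(A_i^\lambda)_i:\lambda\ge0\}$ is disjoint from the open convex cone of
tuples of positive definite forms. Separating the two gives positive
semidefinite operators $X_1,\dots,X_{N+1}$ on $W$, not all zero, such that
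$\sum_i\operatorname{tr}(X_iA_i^\lambda)\le0$ for all $\lambda\ge0$.

Write each $X_i$ as a sum of positive rank-one operators. We obtain nonzero
$u_1,\dots,u_M\in W$ with labels $\tau_m\in\{1,\dots,N+1\}$ such that
$\sum_mA^\lambda_{\tau_m}(u_m)\le0$ for all $\lambda\ge0$. This expression is
affine in $\lambda$, so its constant term and all its coefficients are
nonpositive:
\begin{align}
 \rho\sum_m\|u_m\|^2&\le\sum_{m:\,\tau_m=N+1}u_m(T)^2,\label{eq:dual0}\\
 \sum_{m:\,\tau_m>j}(Du_m(t_j))^2&\le L^2\sum_{m:\,\tau_m\ge j}u_m(t_j)^2
 \qquad(1\le j\le N).\label{eq:dualj}
\end{align}
Associate with each $m$ the vector in $\R^{N+2}$ consisting of $\|u_m\|^2$ and
of its contributions to these $N+1$ inequalities. By Carath\'eodory's theorem
for cones, the sum of these vectors is a nonnegative combination of at most
$N+2$ of them. After discarding and rescaling functions, we may thus assume
$M\le N+2$ and $\sum_m\|u_m\|^2=B^2$. Put $u=(u_1,\dots,u_M)$.

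\emph{Step 2: a field that withholds coordinate $m$ until evaluation $\tau_m$.}
We construct a continuous $F:\R^M\times[0,T]\to\R^M$ that is $L$-Lipschitz in
its first argument, satisfies $F(u(t),t)=Du(t)$, and has the following property
for each $j\le N$:
\begin{equation}\label{eq:chain}
 \zeta_l=0\text{ whenever }\tau_l\ge j
 \quad\Longrightarrow\quad
 F_m(\zeta,t_j)=0\text{ whenever }\tau_m>j .
\end{equation}
Fix a time $s$ that occurs among the nodes, and let $I=\{j:t_j=s\}$. Call $m$
\emph{active} if $\tau_m>\min I$, and then let $j(m)$ be the largest $j\in I$
with $j<\tau_m$. There are numbers $\pi_{ml}\ge0$, vanishing unless $m$ is
active and $\tau_l\ge j(m)$, such that
\begin{equation}\label{eq:transport}
 \sum_l\pi_{ml}=(Du_m(s))^2\quad(m\text{ active}),\qquad
 \sum_m\pi_{ml}\le L^2u_l(s)^2\quad(\text{all }l).
\end{equation}
To see this, regard the right sides as demands and supplies, and serve the
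demands in order of decreasing $j(m)$. When $m$ is served, all demands so far,
including that of $m$, have label greater than $j(m)$. By \eqref{eq:dualj},
their total is at most the total supply of the indices $l$ with
$\tau_l\ge j(m)$. So enough of that supply is left for $m$.

Define $G^s:\R^M\to\R^M$ by
\[
 G^s_m(w)=-\operatorname{sign}(Du_m(s))
 \Big(\sum_{l:\,\pi_{ml}>0}\pi_{ml}\,\frac{w_l^2}{u_l(s)^2}\Big)^{1/2}.
\]
The denominators are nonzero by \eqref{eq:transport}. We have $G^s(0)=0$, and
the triangle inequality and \eqref{eq:transport} give
\[
 |G^s(w)-G^s(w')|^2\le\sum_{m,l:\,\pi_{ml}>0}\pi_{ml}
 \frac{(w_l-w'_l)^2}{u_l(s)^2}\le L^2|w-w'|^2 .
\]
Take continuous functions $\chi_s:[0,T]\to[0,1]$ with $\chi_s(s)=1$ and disjoint
supports, one for each distinct node, and set
\[
 F(\zeta,t)=Du(t)+\sum_s\chi_s(t)\,G^s\big(\zeta-u(t)\big).
\]
It remains to check \eqref{eq:chain}. Let $t_j=s$ and $\tau_m>j$. Then $m$ is
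active and $j(m)\ge j$, so $\pi_{ml}>0$ implies $\tau_l\ge j$ and hence
$\zeta_l=0$. By \eqref{eq:transport}, $G^s_m(\zeta-u(s))=-Du_m(s)$, as required.

\emph{Step 3: choosing the coordinate directions.}
For $U\in\R^{d\times M}$ with orthonormal columns, let
\[
 f_U(z,t)=\alpha z+UF(U^\top z,t).
\]
This field satisfies \eqref{eq:lip}. Its solution is $x=Uu$, which has norm $B$.
So $f_U\in\Fs_d(B)$.

We choose $U$ while running the algorithm. Once the algorithm has named $z_j$,
for $j=1,\dots,N+1$, choose the columns with label $j$ one at a time. Take each
to be a unit vector orthogonal to $z_1,\dots,z_j$ and to all columns chosen
before. There are at most $(N+1)+(M-1)<d$ constraints, so this is possible.

Under this rule, $z_j$ is orthogonal to every column with label at least $j$,
however the later columns turn out. Thus $U^\top z_j$ is determined at step $j$.
By \eqref{eq:chain}, $f_U(z_j,t_j)$ involves only columns with label at most
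$j$, so it is determined as well, and we return it as $y_j$. The resulting
sequence is the run of the algorithm on the final field $f_U$. Its output is
orthogonal to all columns with label $N+1$. By \eqref{eq:dual0},
\[
 |x(T)-z_{N+1}|^2\ge\sum_{m:\,\tau_m=N+1}u_m(T)^2\ge\rho B^2 .
\]
Letting $\rho\uparrow V$ completes the proof.
\end{proof}

The third-order methods of \cite{sdh} must in general place one evaluation away
from the mean. Theorem~\ref{thm:minimax} shows that such departures cannot
improve a dimension-free worst-case guarantee. Neither can nonlinear processing
of the data. Since the forms $A_i^\lambda$ are affine in $(\lambda,1/\rho)$,
optimizing the noise variances is a semidefinite program in $N+1$ variables,
independent of $f$.

If the nodes are distinct, the lower bound already holds for linear ODEs. Choose
a smooth matrix function $A(t)$ of operator norm at most $L$ such that $A(t_j)$
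maps $z_j-x(t_j)$ to $y_j-\alpha z_j-Dx(t_j)$. The field
$\dot x(t)+(\alpha+A(t))(z-x(t))$ then has the same solution and produces the
same run as $f_U$.

\subsection{Gauss-Markov methods of every order}

For integrated Wiener priors, the semidefinite program can asymptotically be
replaced by a formula. For $q\ge1$ let
\[
 k^q(t,t')=\sum_{j=1}^q\frac{(tt')^j}{j!^2}
 +\int_0^{\min(t,t')}\frac{(t-s)^q(t'-s)^q}{q!^2}\,ds .
\]
This is the $q$-times integrated Wiener process with standard normal initial
derivatives. Its RKHS $\Hs_q$ consists of the functions in the Sobolev space
$W_2^{q+1}[0,T]$ that vanish at $0$, with
\[
 \|u\|^2=\sum_{j=1}^qu^{(j)}(0)^2+\int_0^Tu^{(q+1)}(t)^2\,dt .
\]
Let $\varphi:[0,1]\to[0,T]$ be a smooth bijection with $\varphi'>0$, and choose
\begin{equation}\label{eq:rule}
 t_i=\varphi(i/N),\qquad h_i=t_i-t_{i-1},\qquad R_i=Lv_i/h_i .
\end{equation}
This is admissible as soon as $Lh_i<1$ and $k(t_i,t_i)>0$ for all $i\ge1$.

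For $k=k^q$ the solver is a Kalman filter on $(x,\dot x,\dots,x^{(q)})$, started
with mean zero and covariance $\operatorname{diag}(0,1,\dots,1)$. If $p$ is the
first column of the predictive covariance matrix, widening adds
$Lh_i\,pp^\top/((1-Lh_i)v_i)$ to that matrix. A step costs one evaluation and
$O(q^3+q^2d)$ arithmetic operations. No RK starter \cite{sdh} and no initial
derivatives \cite{kraemer} are supplied.

Let $\Ber_q$ be the $1$-periodic Bernoulli function of degree $q$, and put
\[
 \beta_q=\int_0^1\frac{\Ber_q(s)^2}{q!^2}\,ds=\frac{|\Ber_{2q}(0)|}{(2q)!},
 \qquad\text{so that}\quad\beta_1=\frac1{12},\quad\beta_2=\frac1{720}.
\]

\begin{thm}\label{thm:filter}
Use the rule \eqref{eq:rule} and let $N\to\infty$.
\begin{enumerate}
\item[(a)] If $\Hs\subset\Hs_q$ and $k(t,t)>0$ for $t>0$, then
$\sup_tk_N(t,t)=O(N^{-2q})$.
\item[(b)] If $k=k^q$, then
\begin{equation}\label{eq:limit}
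 N^{2q}k_N(T,T)\longrightarrow
 \beta_q\int_0^Te^{2\nu(T-t)}\,\varphi'(\varphi^{-1}(t))^{2q}\,dt .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) and the upper bound in (b) are proved in Supplement~\ref{app:upper}.
For the lower bound, split $[0,T]$ into $M$ cells of length $\ell=T/M\le1$, and
let $n_j$ be the number of distinct nodes in the interior of cell $j$.
Lemma~\ref{lem:fool} in Supplement~\ref{app:lower} gives, for arbitrary nodes, a
function $u\in\Hs_q$ with
\begin{equation}\label{eq:fool}
 \|u\|=1,\qquad\dot u(t_i)=\nu u(t_i)\ \text{ for all }i,\qquad
 u(T)^2\ge\frac{\beta_q\,\ell^{2q+1}}{(1+C\ell)^2}
 \sum_{j=1}^M\frac{e^{2\nu(T-j\ell)}}{(n_j+q)^{2q}},
\end{equation}
where $C$ depends only on $q$, $\nu$ and $T$. Since $Du(t_i)=Lu(t_i)$, we have
$J_N(u)=1$, and so $k_N(T,T)\ge u(T)^2$. For fixed $M$, the ratio $n_j/N$
converges to $\ell/\varphi'(\varphi^{-1}(\xi_j))$ for some $\xi_j$ in cell $j$.
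Thus $N^{2q}$ times the bound in \eqref{eq:fool} converges to $(1+C\ell)^{-2}$
times a Riemann sum for the right side of \eqref{eq:limit}. Let $M\to\infty$.
\end{proof}

\subsection{A Gauss-Markov method matching the best adaptive algorithm}

We now let the competitor choose its nodes too. Let $e^*_{d,N}$ be the minimax
error on $\Fs_d(B)$ over all deterministic algorithms that make at most $N$
evaluations and choose both $z_i$ and $t_i$ from the preceding data.

\begin{thm}\label{thm:sharp}
Let $k=k^q$, $\gamma=2\nu/(2q+1)$ and $T_*=\int_0^Te^{\gamma(T-t)}dt$. For every
$d\ge1$,
\[
 \lim_{N\to\infty}N^q\,e^*_{d,N}=B\sqrt{\beta_q\,T_*^{\,2q+1}} .
\]
For the filter \eqref{eq:rule} on the mesh given by
$\varphi^{-1}(t)=T_*^{-1}\int_0^te^{\gamma(T-s)}ds$, both the worst-case error
at $T$ and the error bar $B\sqrt{k_N(T,T)}$ equal $(1+o(1))\,e^*_{d,N}$.
\end{thm}

\begin{proof}
On this mesh $\varphi'(\varphi^{-1}(t))=T_*e^{-\gamma(T-t)}$, so the limit in
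\eqref{eq:limit} is $\beta_qT_*^{2q+1}$. By Theorem~\ref{thm:bound}, the
worst-case error of the filter lies between $e^*_{d,N}$ and
$B\sqrt{k_N(T,T)}$. It remains to bound $e^*_{d,N}$ from below.

Run any algorithm on $f_0(z,t)=\nu z$, and take $u$ from \eqref{eq:fool} for the
nodes it visits. For a unit vector $a\in\R^d$, the two fields
\[
 f_\pm(z,t)=\nu z\pm B\big(\dot u(t)-\nu u(t)\big)a
\]
have solutions $\pm Bua$ and belong to $\Fs_d(B)$. They agree with $f_0$ at
every visited time, so the algorithm returns the same output for both. Its error
on one of them is at least $B|u(T)|$. By H\"older's inequality and
$\sum_j(n_j+q)\le N+qM$,
\[
 u(T)^2\ge\frac{\beta_q}{(1+C\ell)^2}\,
 \frac{\big(\sum_j\ell\,e^{\gamma(T-j\ell)}\big)^{2q+1}}{(N+qM)^{2q}} .
\]
This bound does not depend on the algorithm. Let $N\to\infty$, and then
$M\to\infty$.
\end{proof}

The lower bound is unchanged if each query reveals the entire map
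$f(\cdot,t_i)$. So Jacobians and implicit steps cannot improve the constant
either.

\subsection{Estimating the output scale}

Multiplying $k$ and all $R_i$ by a common factor $\sigma^2$ leaves the mean
unchanged and multiplies the posterior covariance by $\sigma^2$.
Theorem~\ref{thm:bound} suggests the choice $\sigma=\|x\|$, which is unknown.
The solver recovers this value from its residuals.

\begin{thm}\label{thm:scale}
Let $k=k^q$ and use the rule \eqref{eq:rule}. For every fixed $f$ that satisfies
\eqref{eq:lip} and has solution $x\in\Hs_q^d$, we have
$\hat\sigma_N\to\|x\|$. In particular, for all sufficiently large $N$,
\[
 |x(t)-\mu_N(t)|\le\hat\sigma_N\sqrt{k_N(t,t)}\qquad\text{for all }t\in[0,T].
\]
\end{thm}

\begin{proof}
Convergence is proved in Supplement~\ref{app:scale}. It implies
$\|x\|^2-\hat\sigma_N^2\le\hat\sigma_N^2$ for large $N$, so the bound follows
from \eqref{eq:cert}.
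\end{proof}

The customary quasi-maximum likelihood formula \cite{bosch} would give
$\hat\sigma_N^2/(Nd)$. Worst-case calibration uses the sum of the normalized
squared residuals in place of their average.

\paragraph{Further remarks}
Schober et al.\ \cite{sdh} ask about a prior integrated infinitely often. As
$q\to\infty$, the kernels $k^q$ converge to
$k^\infty(t,t')=\sum_{j\ge1}(tt')^j/j!^2$, a Taylor kernel in the sense of
\cite{karvonen}. Its RKHS consists of the series $\sum_{j\ge1}a_jt^j/j!$ with
$\sum_ja_j^2<\infty$. It contains $e^{ct}-1$ for $|c|<1$ and is contained in
every $\Hs_q$. Theorems~\ref{thm:bound}, \ref{thm:minimax}
and~\ref{thm:filter}(a) therefore apply. With the rule \eqref{eq:rule}, errors
on $\Fs_d(B)$ and error bars decrease faster than every power of $1/N$. The same
holds for the square-exponential kernel conditioned on $x(0)=0$. These priors do
not have the linear cost of a finite-dimensional filter.

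\section{Examples}

Three cases with $\alpha=0$ can be worked out by hand. They show how the solver
differs from noise-free regression.

\paragraph{Euler's method}
Take $k=k^1$, $N=1$ and $t_1=0$. Then $v_1=0$, every $R_1>0$ is admissible, and
\[
 \mu_1(T)=\frac{Ty_1}{1+R_1},\qquad
 k_1(T,T)=\frac{T^3}3+\frac{R_1T^2}{1+R_1}.
\]
The infimum is approached as $R_1\to0$. So the probabilistic Euler step of
\cite{sdh} is minimax for its node, with error $B\sqrt{T^3/3}$. Zero noise is
correct here because the evaluation point is exact.

\paragraph{Straight lines}
Take $k(t,t')=tt'$ and nodes with $0<Lt_i<1$. Noise-free regression reports zero
variance after one evaluation. In \eqref{eq:forms}, $J_i$ is $c_i$ times the
squared slope, where $c_0=1$ and $c_i=c_{i-1}+(1-L^2t_i^2)/R_i$. Admissibility
means $1/R_i<c_{i-1}/(Lt_i)^2$. Theorem~\ref{thm:minimax} gives
\[
 e_d(t_1,\dots,t_N)=BT\prod_{i=1}^NLt_i\qquad(d\ge2N+3).
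\]
In the optimal limit the solver replaces its slope by $y_i$ at each step. Thus
it reduces to fixed-point iteration, and reports the exact worst-case error of
that iteration.

\paragraph{Continuing over many steps}
Take $k=k^q$ and a uniform mesh of width $h$. Noise-free continuation has final
variance at most $(1+o(1))\beta_qTh^{2q}$, by Lemma~\ref{lem:quad} below with
$m=1$. By \eqref{eq:limit} and the argument for Theorem~\ref{thm:sharp}, the
squared minimax error for these nodes and $B=1$ is
\[
 (1+o(1))\,\beta_q\,\frac{e^{2LT}-1}{2L}\,h^{2q}.
\]
So noise-free continuation reports an accuracy that no algorithm can guarantee.
The missing factor is the accumulation of error that \cite{sdh} discuss under
the name of Lady Windermere's fan. They also try conditioning on the computed
values of $x$, and find the result overconfident. Widening is the same operation
with the opposite sign: \eqref{eq:widen} is the formula for conditioning on
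$x(t_i)=z_i$ with the negative noise variance $-R_i/L^2$.

\section{Conclusions}

A GP solver that evaluates at its mean, with observation noise and a rank-one
widening of the covariance, has an RK mean and a valid global error bar.
Optimizing the noise gives the exact minimax error in high dimension, for every
kernel and all nodes. For integrated Wiener priors, a closed-form filter reaches
the optimal constant asymptotically in every dimension.

These statements concern deterministic algorithms in exact arithmetic, with
$\alpha$ and $L$ known. The problem class assumes a smooth solution but only a
Lipschitz vector field, so methods that exploit further smoothness of $f$ may do
better on smaller classes. The error bars are sharp over the class and can be
conservative for an individual problem. We have not determined the exact
finite-$N$ error in low dimension, or for adaptively chosen nodes.

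\clearpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\appendix

\section{Upper bounds on the posterior variance}\label{app:upper}

Write $\eta=1/N$ and $s_i=i\eta$, and assume $N$ is so large that $Lh_i\le1/2$
for all $i$. Constants $C$ may depend on $q,k,\varphi,\alpha,L,T$ and on the
fixed integer $m$ below. Unless stated otherwise they do not depend on $N$, $n$
or $u$. The inclusion $\Hs\subset\Hs_q$ is continuous by the closed graph
theorem.

\subsection{A quadrature rule that omits the first nodes}

The following is a variant of Gregory's end-corrected trapezoidal rule.

\begin{lem}\label{lem:quad}
Fix $m\ge1$. For every $n\ge m+q$ there are weights $w_i$ and a function
$\kappa$ such that
\[
 \int_0^{s_n}G=\sum_{i=m}^{n-1}w_iG(s_i)+\int_0^{s_n}\kappa\,G^{(q)}
 \qquad\text{for all }G\in W_2^q[0,s_n].
\]
They satisfy $|w_i|\le C\eta$, $|\kappa|\le C\eta^q$ and
$\sup_s|\int_0^s\kappa|\le C\eta^{q+1}$. For $s_i$ and $s$ strictly between
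$s_{m+q-1}$ on the left and $s_{n-q}$ on the right, $w_i=\eta$ and
$\kappa(s)=(-\eta)^q\Ber_q(s/\eta)/q!$.
\end{lem}

\begin{proof}
By scaling we may take $\eta=1$. The Euler-Maclaurin formula gives
\[
 \int_0^nG=\sum_{i=m}^{n-1}G(i)+\Lambda_0(G)+\Lambda_n(G)
 +\frac{(-1)^q}{q!}\int_0^n\Ber_q\,G^{(q)} .
\]
Here $\Lambda_0$ is a fixed linear combination of $G(0),\dots,G(m-1)$ and of
$G^{(j)}(0)$ for $j<q$. Likewise, $\Lambda_n$ is a fixed linear combination of
$G^{(j)}(n)$ for $j<q$. Let $\Pi_0G$ and $\Pi_nG$ be the polynomials of degree
less than $q$ that interpolate $G$ at $m,\dots,m+q-1$ and at $n-q,\dots,n-1$,
respectively. Absorb $\Lambda_0(\Pi_0G)$ and $\Lambda_n(\Pi_nG)$ into the
weights.

The remainders $\Lambda_0(G-\Pi_0G)$ and $\Lambda_n(G-\Pi_nG)$ vanish on
polynomials of degree less than $q$. By Peano's theorem they are integrals of
$G^{(q)}$ against kernels supported on $[0,m+q-1]$ and $[n-q,n]$, bounded
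independently of $n$. Absorb these into $\kappa$. The bound on the primitive of
$\kappa$ holds because $\Ber_q$ has mean zero.
\end{proof}

For $u\in\Hs$ apply the lemma to
\[
 G(s)=\frac{d}{ds}\Big[e^{\alpha(t_n-\varphi(s))}u(\varphi(s))\Big]
 =e^{\alpha(t_n-\varphi(s))}\varphi'(s)\,Du(\varphi(s)),
\]
whose integral over $[0,s_n]$ is $u(t_n)$. We have
$G^{(q)}=e^{\alpha(t_n-\varphi)}(\varphi')^{q+1}\,u^{(q+1)}\circ\varphi+Z$,
where $Z$ is a combination of the functions $u^{(j)}\circ\varphi$, $j\le q$,
with smooth coefficients. Thus $\sup|Z|+\int|Z'|\le C\|u\|$, and integration by
parts gives $|\int\kappa Z|\le C\eta^{q+1}\|u\|$. For $n\ge m+q$ we obtain
\begin{multline}\label{eq:rep}
 u(t_n)=\sum_{i=m}^{n-1}w_i\varphi'(s_i)e^{\alpha(t_n-t_i)}Du(t_i)\\
 +\int_0^{s_n}\kappa\,e^{\alpha(t_n-\varphi)}(\varphi')^{q+1}\,
 (u^{(q+1)}\circ\varphi)\,ds+O(\eta^{q+1}\|u\|).
\end{multline}

\subsection{The order of convergence: Theorem~\ref{thm:filter}(a)}

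By \eqref{eq:sup} we have $u(t_n)^2\le v_nJ_{n-1}(u)$. Since $L^2v_n/R_n=Lh_n$,
\begin{equation}\label{eq:onestep}
 J_n(u)\ge(1-Lh_n)J_{n-1}(u)+(Du(t_n))^2/R_n .
\end{equation}
Iterating gives, for $0\le j\le n\le N$,
\begin{equation}\label{eq:coercive}
 J_j(u)+\sum_{i=j+1}^n(Du(t_i))^2/R_i\le CJ_n(u).
\end{equation}
Apply Cauchy-Schwarz to \eqref{eq:rep}, using \eqref{eq:coercive} with $j=0$ and
with $n-1$ in place of $n$. Since $w_i^2R_i\le C\eta v_i$ and
$\int\kappa^2\le Cn\eta^{2q+1}$, Eq.~\eqref{eq:sup} yields
\begin{equation}\label{eq:crude}
 v_n\le C\eta\sum_{i=m}^{n-1}v_i+Cn\,\eta^{2q+1}\qquad(n\ge m+q).
\end{equation}

We first show that the solver starts itself. For $r=0,\dots,2q-1$ we claim that
\[
 v_n=O(\eta^{r+2})\qquad\text{for each fixed }n\ge rq+1,
\]
with constants that may depend on $n$. For $r=0$ this follows from
$|u(t_n)|\le Ct_n\|u\|$ and \eqref{eq:coercive}. If it holds for some
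$r\le2q-2$, then \eqref{eq:crude} with $m=rq+1$ gives
$v_n=O(\eta^{r+3}+\eta^{2q+1})=O(\eta^{r+3})$ for each fixed $n\ge(r+1)q+1$.
This proves the claim.

From now on let $m=(2q-1)q+1$. The claim gives $v_n\le C\eta^{2q+1}$ for
$m\le n<m+q$. By \eqref{eq:crude} and the discrete Gronwall inequality,
\begin{equation}\label{eq:order}
 v_n\le C\eta^{2q}\qquad(m\le n\le N).
\end{equation}
With \eqref{eq:coercive}, this gives $u(t_n)^2\le C\eta^{2q}J_N(u)$ for all such
$n$. Every $t\in[0,T]$ is within distance $C\eta$ of $q+1$ consecutive nodes of
index at least $m$, and their spacings are comparable to $\eta$. Polynomial
interpolation at these nodes gives
\[
 |u(t)|\le C\max_{n\ge m}|u(t_n)|+C\eta^{q+1/2}\|u\|\le C\eta^qJ_N(u)^{1/2}.
\]
By \eqref{eq:sup}, this proves part (a).

\subsection{The constant: upper bound in Theorem~\ref{thm:filter}(b)}

Let $k=k^q$. Define $P_tu$ to equal $u$ on $[0,t]$, and the degree-$q$ Taylor
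polynomial of $u$ at $t$ afterwards. Put
\[
 Q_n(u)=J_{n-1}(P_{t_n}u)=J_{n-1}(u)-\int_{t_n}^T(u^{(q+1)})^2 .
\]
Applying \eqref{eq:sup} to $P_{t_n}u$ gives $u(t_n)^2\le v_nQ_n(u)$. Therefore
\[
 Q_{n+1}(u)\ge(1-Lh_n)Q_n(u)+\frac{(Du(t_n))^2}{R_n}
 +\int_{t_n}^{t_{n+1}}(u^{(q+1)})^2 .
\]
We iterate from $Q_1(u)\ge\int_0^{t_1}(u^{(q+1)})^2$, and use $J_{n-1}\ge Q_n$
and $\sum_ih_i^2=O(\eta)$. The result is
\begin{equation}\label{eq:discount}
 J_{n-1}(u)\ge(1-C\eta)\Big[\int_0^{t_n}e^{-L(t_n-t)}u^{(q+1)}(t)^2dt
 +\sum_{i<n}e^{-L(t_n-t_i)}\frac{(Du(t_i))^2}{R_i}\Big].
\end{equation}
Put $\theta=2\alpha+L$. Cauchy-Schwarz in \eqref{eq:rep}, with the weights of
\eqref{eq:discount}, gives $\sqrt{v_n}\le(1+C\eta)\sqrt{\Gamma_n}+C\eta^{q+1}$
for $n\ge m+q$, where
\[
 \Gamma_n=\sum_{i=m}^{n-1}w_i^2\varphi'(s_i)^2e^{\theta(t_n-t_i)}R_i
 +\int_0^{s_n}\kappa^2e^{\theta(t_n-\varphi)}(\varphi')^{2q+1}ds .
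\]
By \eqref{eq:order} we have $\Gamma_n=O(\eta^{2q})$, and hence
$v_n\le\Gamma_n+C\eta^{2q+1}$.

Apart from a bounded number of indices and cells,
$w_i^2\varphi'(s_i)^2R_i=(1+O(\eta))Lh_iv_i$, and $\kappa^2$ has mean
$\beta_q\eta^{2q}$ on each cell $[s_{i-1},s_i]$. The exceptions contribute
$O(\eta^{2q+1})$. Let $\bar v_n=v_n/\eta^{2q}$ and
$\psi(t)=\beta_q\varphi'(\varphi^{-1}(t))^{2q}$. Then
\begin{equation}\label{eq:volterra}
 \bar v_n\le L\sum_{i=m}^{n-1}h_ie^{\theta(t_n-t_i)}\bar v_i
 +\int_0^{t_n}e^{\theta(t_n-t)}\psi(t)\,dt+C\eta .
\end{equation}
This also holds for $m\le n<m+q$, where $\bar v_n=O(\eta)$.

Since $\theta+L=2\nu$, the function $\Psi(t)=\int_0^te^{2\nu(t-s)}\psi(s)\,ds$
solves
\[
 \Psi(t)=\int_0^te^{\theta(t-s)}\big(L\Psi(s)+\psi(s)\big)\,ds .
\]
So the values $\Psi(t_n)$ satisfy \eqref{eq:volterra} with equality up to
$O(\eta)$. Gronwall's inequality, applied to the positive part of
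$\bar v_n-\Psi(t_n)$, gives $\bar v_N\le\Psi(T)+C\eta$. Finally,
\eqref{eq:onestep} gives $k_N(T,T)\le v_N/(1-Lh_N)$. As $\Psi(T)$ is the right
side of \eqref{eq:limit}, the upper bound follows.

\section{Solutions that the nodes cannot detect}\label{app:lower}

We use the following theorem of Zhensykbaev \cite{zhen}. On the class of
$\ell$-periodic functions $G\in W_2^q$ with $\|G^{(q)}\|_{L^2[0,\ell]}\le1$, the
equidistant rectangle rule has the smallest worst-case error for $\int_0^\ell G$
among all rules with $n$ nodes and arbitrary real weights. By the Euler-Maclaurin
formula, that error is $(\beta_q\ell^{2q+1})^{1/2}n^{-q}$.

Consequently, for any $n\ge1$ distinct points in a period, some $G$ in the class
vanishes at these points and has integral at least this large. Indeed, let $c$
be the maximum of $\int G$ over the members of the class that vanish at the
points. It is attained by weak compactness. By the Hahn-Banach theorem, the
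integral extends from the functions vanishing at the points to a functional
bounded by $c\|G^{(q)}\|_{L^2}$. The difference between the integral and this
extension is a quadrature rule on the points, with worst-case error at most $c$.

\begin{lem}\label{lem:fool}
For any finite set of nodes and any $M$ with $\ell=T/M\le1$, some $u\in\Hs_q$
satisfies \eqref{eq:fool}.
\end{lem}

\begin{proof}
Regard cell $j$ as one period. Apply the statement above to its $n_j$ interior
nodes together with $q$ further points, and let these $q$ points tend to the
left endpoint. The resulting functions are bounded in $W_2^q$, so a subsequence
converges weakly in $W_2^q$ and strongly in $C^{q-1}$. The limit $G_j$ vanishes
at the nodes. By Rolle's theorem and periodicity, its derivatives of orders
$0,\dots,q-1$ vanish at both ends of the cell. Moreover,
\[
 \|G_j^{(q)}\|_{L^2}\le1,\qquad
 \int G_j\ge\varepsilon_j:=(\beta_q\ell^{2q+1})^{1/2}(n_j+q)^{-q}.
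\]
Extend $G_j$ by zero outside its cell. With $\omega_j=e^{\nu(T-j\ell)}$, put
\[
 G=\sum_j\omega_j^2\varepsilon_jG_j\in W_2^q[0,T],\qquad
 u(t)=e^{-\nu(T-t)}\int_0^tG,\qquad
 \Sigma=\sum_j\omega_j^2\varepsilon_j^2 .
\]
Then $\dot u-\nu u=e^{-\nu(T-t)}G$ vanishes at all nodes, $u(T)\ge\Sigma$, and
$u^{(i)}(0)=0$ for $i\le q$.

We have $u^{(q+1)}=e^{-\nu(T-t)}(G^{(q)}+Y)$, where $Y$ is a fixed linear
combination of $\int_0^tG$ and $G,\dots,G^{(q-1)}$. Poincar\'e's inequality on
each cell gives $\|Y\|_{L^2}\le C\ell\|G^{(q)}\|_{L^2}\le C\ell\sqrt\Sigma$. On
cell $j$ we have $e^{-\nu(T-t)}\le(1+C\ell)/\omega_j$. Hence
$\|u\|\le(1+C\ell)\sqrt\Sigma$, and $u/\|u\|$ satisfies \eqref{eq:fool}.
\end{proof}

\section{Consistency of the output scale}\label{app:scale}

Constants may now also depend on $\|x\|$. The map $P_t$ is an orthogonal
projection in $\Hs_q$, and $t\mapsto P_tx$ is continuous. By \eqref{eq:square},
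$\mu_n$ is the unique minimizer of $\Phi_n$. Since
$\Phi_n(P_{t_n}w)\le\Phi_n(w)$, it follows that $P_{t_n}\mu_n=\mu_n$. Define
\[
 e_n=P_{t_n}x-\mu_n,\quad E_n=J_n(e_n),\quad
 \delta_n=|\langle P_{t_n}x,e_n\rangle|,\quad
 \Delta_n=\sum_{i\le n}\frac{L^2|z_i-x(t_i)|^2}{R_i}.
\]
Let $\xi_i=y_i-\alpha z_i-Dx(t_i)$. By \eqref{eq:lip},
$\sum_{i\le n}|\xi_i|^2/R_i\le\Delta_n$. Differentiating \eqref{eq:square} at
$w=P_{t_n}x$ in the direction $e_n$ gives
\[
 E_n=\langle P_{t_n}x,e_n\rangle-\sum_{i\le n}
 \frac{\xi_i\cdot De_n(t_i)-L^2(z_i-x(t_i))\cdot e_n(t_i)}{R_i}.
\]
By $J_n\ge0$ and \eqref{eq:coercive},
\[
 \sum_{i\le n}\frac{L^2|e_n(t_i)|^2}{R_i}
 \le\|e_n\|^2+\sum_{i\le n}\frac{|De_n(t_i)|^2}{R_i}\le CE_n .
\]
So $E_n\le\delta_n+C\sqrt{\Delta_nE_n}$, which implies
$E_n\le2\delta_n+C\Delta_n$. On the other hand,
\[
 |z_i-x(t_i)|^2\le v_i\,J_{i-1}(P_{t_i}x-\mu_{i-1})
 =v_i\Big(E_{i-1}+\int_{t_{i-1}}^{t_i}|x^{(q+1)}|^2\Big).
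\]
Hence $\Delta_n\le L\sum_{i\le n}h_iE_{i-1}+C\eta$. Since $E_0\le\|x\|^2$,
Gronwall's inequality yields
\begin{equation}\label{eq:scalegronwall}
 E_N+\Delta_N\le C\Big(\delta_N+\eta\sum_{n=1}^{N-1}\delta_n+\eta\Big).
\end{equation}

We show that the right side tends to zero. We have
$E_n\le\Phi_n(P_{t_n}x)\le\|x\|^2$, so $\|e_n\|$ and $\delta_n$ are bounded. For
$i\le n$, Eqs.~\eqref{eq:sup} and \eqref{eq:coercive} give
$|e_n(t_i)|^2\le Cv_i$, and $\max_iv_i\to0$ by Supplement~\ref{app:upper}.
Consider any sequence of pairs $(N,n)$ with $N\to\infty$ and $t_n\to t>0$. Every
weak limit point $e$ of the functions $e_n$ is also a uniform limit point, by
compact embedding. So $e$ vanishes on $[0,t]$, and $P_te=0$. Since
$P_{t_n}x\to P_tx$ in norm, $\delta_n\to0$ along the sequence. Thus
$\delta_n\to0$ uniformly over $t_n\ge\epsilon$, for each $\epsilon>0$. By
\eqref{eq:scalegronwall}, $E_N+\Delta_N\to0$.

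Finally, $P_Tx=x$, so \eqref{eq:square} gives $\hat\sigma_N^2=\Phi_N(x)-E_N$. By
the definition of $\Phi_N$ and \eqref{eq:lip},
$\|x\|^2-\Delta_N\le\Phi_N(x)\le\|x\|^2$. Therefore $\hat\sigma_N\to\|x\|$.

\end{document}
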